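# SHARP BOUNDS ON THE INNER-LOOP ERROR IN STATIC RANDOM COEFFICIENTS LOGIT DEMAND ESTIMATION

Claude

*Autonomous unpublished manuscript*

The nested fixed point algorithm of Berry, Levinsohn, and Pakes (1995) stops its inner loop at a tolerance $\epsilon$. Dubé, Fox, and Su (2012) bounded the resulting error in the estimates by the square root of $\epsilon L/(1-L)$, where $L$ is the Lipschitz constant of the inner loop, and Lee and Seo (2016) obtained a bound linear in $\epsilon$. We study both the constant and the order when the GMM objective has a unique, interior, nondegenerate minimum. Suppose that the random coefficients are normal, or more generally log-concave and sub-Gaussian, and that shares are integrated exactly or with enough draws. For $\epsilon\le S_0/3$, the factor $L/(1-L)$ can then be replaced by an absolute constant times $(1+D/\sqrt{\log(e/S_0)})/S_0$, where $S_0$ is the outside share and $D$ is the scale of taste heterogeneity. The new factor does not involve the number of products or the individual inside shares. It is optimal up to an absolute constant for $S_0\le1/2$, whereas $L/(1-L)$ can be exponential in $D^2$. For the minimizer of the computed objective, with smooth and nondegenerate starting values, we improve the square root to $\epsilon\log(1/\epsilon)$ outside a thin set of tolerances. Under a further nondegeneracy condition, this order is attained, and the order $\sqrt\epsilon$ is attained within the thin set.

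KEYWORDS: Random coefficients logit demand, nested fixed point, numerical error, log-concavity.

## 1. INTRODUCTION

MOST EMPIRICAL WORK on aggregate demand for differentiated products builds on the generalized method-of-moments (GMM) estimator of Berry, Levinsohn, and Pakes (1995; hereafter BLP). The usual way to compute it is the nested fixed point (NFP) algorithm. An outer loop searches over parameters, and an inner loop recovers the demand shocks by iterating a contraction mapping until a step falls below a tolerance $\epsilon$. The reported estimate therefore differs from the exact GMM estimate.

Dubé, Fox, and Su (2012; hereafter DFS) quantified this difference. Their Theorem 3 gives a square-root bound in $\epsilon L/(1-L)$, where $L$ is the Lipschitz constant of the contraction. They explained that the tighter bound of Ackerberg, Geweke, and Hahn (2009) needs differentiability, and they conjectured that the computed objective is not differentiable in the parameters. Lee and Seo (2016), under their own assumptions, reduced the order to $\epsilon$ and pointed out that a Newton inner loop gives a smaller bound.

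Two questions remain. First, the factor $L/(1-L)$ comes from the contraction mapping theorem, and it can be very large. Does it reflect the true amplification of the tolerance? Second, a linear bound is natural for a solution of the closed-form first-order condition. What is the order for a minimizer of the computed objective, which is the target of any routine that compares function values?

We answer the first question for normal random coefficients, and more generally for log-concave, sub-Gaussian ones. Let $S_0$ be the outside share. In the normal case, let $D$ be the largest standard deviation of a utility difference between two alternatives, excluding the logit shocks. We show that $L/(1-L)$ can be replaced by an absolute constant times

$$
\Gamma(D,S_0)=\frac1{S_0}\left(1+\frac{D}{\sqrt{\log(e/S_0)}}\right).\tag{1}
$$

The bound holds for the unmodified algorithm, from every starting value, and for every $\epsilon\le S_0/3$. Shares must be integrated exactly or with enough simulation draws, and the number of draws needed does not grow with the number of products. For each $D$ and each $S_0\le1/2$, a one-product example attains (1) up to an absolute constant. By contrast, $L/(1-L)$ can exceed $2(e^{D^2/8}-1)$ in a two-product market with $S_0$ near one half, where (1) is linear in $D$.

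We answer the second question for a fixed data set and smooth, nondegenerate starting values. Outside a thin set of tolerances, the minimizer of the computed objective has error $O(\epsilon\log(1/\epsilon))$, and we give the leading term. Under a further nondegeneracy condition, neither the logarithm nor the exceptional set can be removed, and the error reaches order $\sqrt\epsilon$ within that set. A linear bound thus cannot be extended to the minimizer. Under the same condition, the computed demand shocks are discontinuous in the parameters, and so is the computed objective at the worst tolerances. This confirms the conjecture of DFS in those cases.

Several ideas in the proofs come from earlier work. The BLP contraction is a close relative of Sinkhorn's algorithm (see Bonnet, Galichon, Hsieh, O'Hara, and Shum (2022)). In that literature, Delalande (2022), Chizat, Delalande, and Vaškevičius (2024), and Chiarini, Conforti, Greco, and Tamanini (2024) used convexity and transport inequalities to avoid exponential constants. Their main estimates control variances or entropies, which weight a product by its share. GMM moments give full weight to products with tiny shares, so we need the maximum norm, together with the exact role of the outside good. The log-concavity of aggregate shares is an application of Prékopa (1973) that Caplin and Nalebuff (1991) brought to demand analysis. Our telescoping entropy inequality resembles those of Léger (2021) and Chen, Chewi, Salim, and Wibisono (2022). The logarithm in our second result reflects the known fact that the derivatives of fixed point iterates converge more slowly than the iterates (Gilbert (1992), Ablin, Peyré, and Moreau (2020)). Faster inner loops are a separate subject; see Conlon and Gortmaker (2020) and Fukasawa (2024).

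Sections 2 and 3 set out the model and the estimator. Section 4 treats the constant in the error bound, and Section 5 treats its order in the tolerance. Section 6 concludes. All proofs are in Appendix A.

## 2. THE DEMAND MODEL

There are markets $t=1,\dots,T$, each with products $j=1,\dots,J$ and an outside good $j=0$. The vector $x_{j,t}$ collects the observed characteristics, including the intercept and price, and $\xi_{j,t}$ is a demand shock. We set $x_{0,t}=0$ and $\xi_{0,t}=0$. A consumer has tastes $\mu+\Sigma\nu$, where $\nu\in\mathbb R^K$ is random with finite moments of all orders, and $(\mu,\Sigma)$ is a smooth function of the parameter $\theta$. Her choice probabilities and the market shares are

$$
\sigma_j(\nu)=\frac{\exp(x_{j,t}'(\mu+\Sigma\nu)+\xi_{j,t})}{\sum_{k=0}^J\exp(x_{k,t}'(\mu+\Sigma\nu)+\xi_{k,t})},\qquad s_j(\xi_t;\theta)=E[\sigma_j(\nu)].\tag{2}
$$

We call these shares *exact*. *Simulated* shares replace $E$ by an average over $n_s$ independent draws of $\nu$.

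Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Heterogeneity in market $t$ is measured by

$$
D_t(\theta)=\max_{0\le j,k\le J}|\Sigma'(x_{j,t}-x_{k,t})|.
$$

Section 4 uses the following restriction on tastes. Section 5 does not.

ASSUMPTION 1: *The vector $\nu$ has a log-concave density, and $E\exp(\tau(\phi-E\phi))\le\exp(\tau^2/2)$ for every real $\tau$ and every 1-Lipschitz function $\phi$ of $\nu$.*

The standard normal distribution satisfies Assumption 1 in every dimension (Boucheron, Lugosi, and Massart (2013), Theorem 5.5). By Hoeffding's lemma, so does any log-concave density whose support has diameter at most 2. After rescaling, this covers uniform and triangular coefficients.

## 3. THE GMM ESTIMATOR AND THE NFP ALGORITHM

Let $S_t$ be the vector of observed inside shares and $S_{0,t}$ the outside share, all positive. For any such shares, the equation $s(\xi_t;\theta)=S_t$ has a unique solution $\xi_t(\theta)$ (Berry (1994)). Given instruments $z_{j,t}$ and a positive definite matrix $W$, define

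$$
g(\xi)=\frac1T\sum_{t=1}^T\sum_{j=1}^J\xi_{j,t}z_{j,t},\qquad Q(\xi)=g(\xi)'Wg(\xi),\qquad Q_0(\theta)=Q(\xi(\theta)).
$$

ASSUMPTION 2: *The parameter set $\Theta$ is compact, and $Q_0$ has a unique minimizer $\theta^*$ on $\Theta$. This point is interior, and $H=\nabla^2Q_0(\theta^*)$ is positive definite.*

Write $Q^*=Q_0(\theta^*)$. Assumption 2 gives a constant $c>0$ and a closed ball $U$ around $\theta^*$ such that

$$
Q_0(\theta)-Q^*\ge c|\theta-\theta^*|^2\ \text{ on }\Theta,\qquad|\nabla Q_0(\theta)|\ge c|\theta-\theta^*|\ \text{ on }U.\tag{3}
$$

From a starting value $\xi_t^0(\theta)$, the inner loop computes

$$
\xi_t^{h+1}=\xi_t^h+\log S_t-\log s(\xi_t^h;\theta).\tag{4}
$$

Let $N_t(\theta,\epsilon)$ be the first $h\ge1$ with $\|\xi_t^h-\xi_t^{h-1}\|\le\epsilon$, and let $\xi_t(\theta,\epsilon)$ be that iterate. The computed objective is $Q_\epsilon(\theta)=Q(\xi(\theta,\epsilon))$.

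The outer loop can use this output in two ways. The first relies on the closed-form gradient

$$
G(\xi,\theta)=-\sum_t\left[\left(\frac{\partial s(\xi_t;\theta)}{\partial\xi_t}\right)^{-1}\frac{\partial s(\xi_t;\theta)}{\partial\theta}\right]'\frac{\partial Q(\xi)}{\partial\xi_t},
$$

which satisfies $G(\xi(\theta),\theta)=\nabla Q_0(\theta)$. We write $\hat\theta(\epsilon)$ for any $\theta\in U$ with $|G(\xi(\theta,\epsilon),\theta)|\le\epsilon_{\rm out}$. The second relies on function values. We write $\tilde\theta(\epsilon)$ for any $\theta\in\Theta$ with $Q_\epsilon(\theta)\le\inf_\Theta Q_\epsilon+\epsilon^2$. The slack ensures that such a point exists even when $Q_\epsilon$ is discontinuous.

## 4. THE CONSTANT IN THE NFP ERROR BOUND

This section bounds the error in the demand shocks, carries the bound over to the estimates, and shows that the resulting constant has the right order.

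### 4.1. *Error in the Demand Shocks*

Fix a market and a point $(\xi,\theta)$, and drop the index $t$. Define

$$
P_{jk}=\frac{E[\sigma_j\sigma_k]}{s_j},\qquad 0\le j,k\le J.
$$

This is the transition matrix of a Markov chain that draws a buyer of $j$ and lets her choose again with new logit shocks. Its stationary distribution is $\bar s=(s_0,\dots,s_J)$.

The Jacobian of the mapping (4) is the block $A=(P_{jk})_{j,k\ge1}$. It has positive entries and row sums $1-P_{j0}<1$. The mapping is therefore nonexpansive, and it is a contraction on bounded sets. The Lipschitz constant $L$ of DFS is the maximum of $\|A\|$ over a set containing the iterates and the solution. It is thus determined by the product whose buyers are least likely to move to the outside good in a single step.

The amplification of the error depends instead on $(I-A)^{-1}$, and hence on the behavior of the chain over many steps. The next lemma shows that the chain forgets its starting point after a number of steps of order $1+D$, however small the share of the initial product. We write $\mathrm{KL}(q\mid\bar s)=\sum_jq_j\log(q_j/s_j)$.

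LEMMA 1: *Let Assumption 1 hold and let shares be exact. At every $(\xi,\theta)$:*

*(i) for every $h\ge1$, each row $q$ of $P^h$ satisfies $\mathrm{KL}(q\mid\bar s)\le16D^2/h^2$;*

*(ii) $\|(I-A)^{-1}\|\le48\,\Gamma(D,s_0)$.*

Part (ii) implies that the spectral radius of $A$ is at most $1-1/(48\Gamma)$. Asymptotically, the inner loop therefore needs $O(\Gamma)$ iterations for each additional digit of accuracy. Because the lemma holds at every $\xi$, it also gives an error bound at a fixed tolerance.

THEOREM 2: *Let Assumption 1 hold and let $\epsilon\le S_{0,t}/3$.*

*(i) With exact shares, for every $\theta$ and every starting value,*

$$
\|\xi_t(\theta,\epsilon)-\xi_t(\theta)\|\le96\,\Gamma(D_t(\theta),S_{0,t})\,\epsilon.\tag{5}
$$

*(ii) Fix $\bar D<\infty$ and $\underline S>0$. For almost every sequence of draws, there is an $n_0$, depending only on that sequence, the distribution of $\nu$, $\bar D$, and $\underline S$, with the following property. With shares simulated from $n_s\ge n_0$ draws, (5) holds with 192 in place of 96 whenever $D_t(\theta)\le\bar D$ and $S_{0,t}\ge\underline S$.*

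Neither the bound nor $n_0$ depends on $J$, on $T$, or on how the inside share is divided among products. The right-hand side of (5) can be evaluated without running the inner loop. The proof applies to any vector whose log share residual is at most $\epsilon$, so it also covers accelerated inner loops that check this residual.

### 4.2. *Error in the Parameter Estimates*

Let $\Gamma_t=\Gamma(\max_\Theta D_t(\theta),S_{0,t})$. Set $\rho_t=96\Gamma_t\epsilon$ for exact shares and $\rho_t=192\Gamma_t\epsilon$ for simulated shares. In the latter case, $Q_0$ and $\theta^*$ refer to the simulated model, so that only the inner-loop error is being measured.

Let $\zeta_t=\sum_j|W^{1/2}z_{j,t}|$. Let $M_t$ bound $\partial G/\partial\xi_t$, as an operator from $\|\cdot\|$ to $|\cdot|$, on the compact set where $\theta\in U$ and $\|\xi_{t'}-\xi_{t'}(\theta)\|\le\rho_{t'}$ for all $t'$. This is the derivative that DFS assumed to be bounded in their Lemma 1.

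THEOREM 3: *Let Assumptions 1 and 2 hold, and let $\epsilon\le\min_tS_{0,t}/3$. Suppose that shares are exact, or that they are simulated and Theorem 2(ii) applies to all markets and all $\theta\in\Theta$. Then, for any starting values,*

$$
\text{(i)}\quad|\hat\theta(\epsilon)-\theta^*|\le\frac1c\Big(\epsilon_{\rm out}+\sum_tM_t\rho_t\Big),
$$

$$
\text{(ii)}\quad|\tilde\theta(\epsilon)-\theta^*|^2\le\frac1c\big(\eta^2+2\eta\sqrt{Q^*}\big),\qquad\text{where }\eta=\epsilon+\frac2T\sum_t\zeta_t\rho_t.
$$

The linear order in part (i) is that of Lee and Seo (2016). What is new is that $\Gamma_t$ takes the place of $L/(1-L)$. Part (ii) makes the same replacement in the square-root bound of DFS. It also shows that the square root comes entirely from the residual $Q^*$. When the moments can be set exactly to zero, the error of the minimizer is linear in $\epsilon$.

### 4.3. *Sharpness and Comparison With the Lipschitz Constant*

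PROPOSITION 4: *Let $\nu$ be a standard normal scalar and let shares be exact.*

*(i) For every $D\ge0$ and every $S_0\in(0,1/2]$, there is an estimation problem with these values, with $T=J=1$, $c=1$, $M_1=2$, and $\epsilon_{\rm out}=0$, in which*

$$
|\hat\theta(\epsilon)-\theta^*|\ge\tfrac1{16}\Gamma(D,S_0)\,\epsilon
$$

*for all sufficiently small $\epsilon$.*

*(ii) For every $D>0$, there are two-product markets with heterogeneity $D$ and outside share arbitrarily close to $1/2$ in which $L/(1-L)\ge2(e^{D^2/8}-1)$.*

Part (i) shows that the joint dependence of (1) on $D$ and $S_0$ is the right one, including the logarithm. Part (ii) holds even if $L$ is evaluated only at the solution. We have not optimized the numerical constants, and in a particular market $96\Gamma$ may exceed $L/(1-L)$. The smaller of the two can always be used.

## 5. THE ORDER OF THE NFP ERROR IN THE TOLERANCE

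When $Q^*>0$, Theorem 3(ii) is still a square-root bound. We now fix the data and let $\epsilon\to0$. Shares may be exact or simulated with any number of draws. Constants may depend on the data, and $\ell=\log(1/\epsilon)$.

### 5.1. *The Iterates as Functions of the Parameters*

Let $\lambda_t(\theta)\in(0,1)$ be the largest eigenvalue of $A$ at the solution $\xi_t(\theta)$, and let $\Delta_t^h(\theta)=\xi_t^h(\theta)-\xi_t(\theta)$. We take each starting value $\xi_t^0(\theta)$ to be a smooth function of $\theta$. This allows a fixed vector of initial mean utilities, but it excludes starts that depend on the path of the outer loop.

LEMMA 5: *With smooth starting values, there is a ball around $\theta^*$ on which the functions $\lambda_t(\theta)^{-h}\Delta_t^h(\theta)$ and their first derivatives are bounded uniformly in $h$. Their values at $\theta^*$ converge to a vector $b_t$. If $\Delta_t^0(\theta^*)$ is nonzero and its coordinates are all nonnegative or all nonpositive, then $b_t\ne0$.*

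The condition $b_t\ne0$ says that the error has a component along the most slowly converging direction.

### 5.2. *Typical and Worst-Case Tolerances*

Let $a_t$ be the gradient $\partial Q/\partial\xi_t$ at $\xi(\theta^*)$. Let $\alpha_t=-\log\lambda_t(\theta^*)$ and $m_t=\nabla\log\lambda_t(\theta^*)$, and define

$$
p(\epsilon)=\sum_tN_t(\theta^*,\epsilon)\,\big[a_t'(\xi_t(\theta^*,\epsilon)-\xi_t(\theta^*))\big]\,m_t.
$$

The lower bounds use a condition on one market, which we label market 1:

$$
a_1'b_1\ne0,\qquad m_1\ne0,\qquad\alpha_t/\alpha_1\text{ is irrational for every }t\ne1.\tag{6}
$$

The first requirement says that the error in market 1 affects the objective to first order, which forces $Q^*>0$. The second says that the speed of the inner loop varies with $\theta$. The third prevents other markets from systematically cancelling market 1. Appendix B constructs a problem that satisfies all three.

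The *logarithmic measure* of a set $\mathcal E$ of tolerances is $\int_{\mathcal E}d\epsilon/\epsilon$.

THEOREM 6: *Let Assumption 2 hold, let the starting values be smooth, and let $b_t\ne0$ for every $t$.*

*(i) There is a set $\mathcal E$ such that $\mathcal E\cap(0,\epsilon)$ has logarithmic measure $O(\ell\sqrt\epsilon)$ and, for $\epsilon\notin\mathcal E$,*

$$
\tilde\theta(\epsilon)-\theta^*=-H^{-1}p(\epsilon)+O(\epsilon)=O(\epsilon\ell).
$$

*If (6) also holds, there are constants $R>1$ and $c_1>0$ such that the following statements hold for all sufficiently small $\epsilon$.*

*(ii) The range $[\epsilon/R,\epsilon]$ contains an interval of logarithmic measure at least $c_1$. At each tolerance $\epsilon'$ in it, every $\tilde\theta(\epsilon')$ satisfies $|\tilde\theta(\epsilon')-\theta^*|\ge c_1\epsilon\ell$.*

*(iii) The same range contains an interval of logarithmic measure at least $c_1\ell\sqrt\epsilon$. At each tolerance $\epsilon'$ in it, $Q_{\epsilon'}$ is discontinuous and every $\tilde\theta(\epsilon')$ satisfies $|\tilde\theta(\epsilon')-\theta^*|\ge c_1\sqrt\epsilon$.*

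*(iv) The function $\xi(\cdot,\epsilon)$ is discontinuous.*

The two orders have different sources. Near $\theta^*$, the error $Q_\epsilon-Q_0$ looks like a sawtooth. It jumps by an amount of order $\epsilon$ when an iteration count changes, and the jumps are of order $1/\ell$ apart. Between jumps its slope is of order $\epsilon\ell$, which gives the typical error. If a downward jump falls close enough to $\theta^*$, at a distance of order $\sqrt\epsilon$, the minimizer moves across it.

## 6. CONCLUSIONS

For normal random coefficients and accurately integrated shares, the worst-case amplification of a small inner-loop tolerance is governed by the outside share and the scale of heterogeneity. It grows linearly in that scale, even in markets where the Lipschitz constant suggests exponential growth.

The order of the error depends on how the outer loop works. A solution of the closed-form first-order condition has error $O(\epsilon+\epsilon_{\rm out})$. Under the conditions of Section 5, a minimizer of the computed objective can lose a logarithmic factor, and at rare tolerances it loses half of the digits. This supports the recommendation of DFS to use closed-form derivatives.

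Our results concern the static model in exact arithmetic. The bound (5) does not cover lognormal coefficients or a small number of consumer types, and we have not treated forward-looking consumers.

## APPENDIX A: PROOFS

For a function $w\ge0$ of $\nu$ with $Ew=1$, write $\mathrm{Ent}(w)=E[w\log w]$. We use the Gibbs inequality $E[w\phi]\le\mathrm{Ent}(w)+\log Ee^\phi$, which holds on any probability space. Applying it to $\tau\phi$ and optimizing over $\tau>0$ shows that, under Assumption 1, every $D$-Lipschitz function $\phi$ satisfies

$$
E[w\phi]-E\phi\le D\sqrt{2\,\mathrm{Ent}(w)}.\tag{7}
$$

This step is due to Bobkov and Götze (1999). We also use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. Finally, Prékopa's (1973) theorem states that integrating a log-concave function over some of its arguments gives a log-concave function of the others.

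PROOF OF LEMMA 1: (i) If $D=0$, every row of $P$ equals $\bar s$, so assume $D>0$. The gradient of $\log\sigma_j(\nu)$ is $\sum_k\sigma_k(\nu)\Sigma'(x_j-x_k)$, so each $\log\sigma_j$ is $D$-Lipschitz.

For $u\in\mathbb R^{J+1}$ and a probability row vector $q$, define

$$
f_u(\nu)=\log\sum_{k=0}^J\sigma_k(\nu)e^{u_k},\qquad B(q)=\sup_u\{qu-Ef_u\}.
$$

The function $B$ is the convex conjugate of the change in social surplus, as in Galichon and Salanié (2022). Taking $u=0$ shows that $B\ge0$.

First, we show that $B$ falls along the chain. If $u$ is added to the utilities, the share of alternative $j$ becomes $e^{u_j}E[\sigma_je^{-f_u}]$. The logit probability is jointly log-concave in $(u,\nu)$, so this share is log-concave in $u$ by Prékopa's theorem. The gradient of its logarithm at $u=0$ is row $j$ of $I-P$. Bounding the logarithm by its tangent gives

$$
E[\sigma_je^{-f_u}]\le s_je^{-(Pu)_j}.\tag{8}
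$$

Let $q$ have positive entries, and put $v_j=\log(q_j/s_j)+(Pu)_j$. By Jensen's inequality and (8),

$$
Ef_v-Ef_u=E\log\sum_j\sigma_je^{v_j-f_u}\le\log\sum_je^{v_j}E[\sigma_je^{-f_u}]\le\log\sum_jq_j=0.
$$

Hence $B(q)\ge qv-Ef_v\ge\mathrm{KL}(q\mid\bar s)+qPu-Ef_u$. Taking the supremum over $u$ yields

$$
B(q)\ge\mathrm{KL}(q\mid\bar s)+B(qP).\tag{9}
$$

Second, we bound $B(qP)$ from above for any probability vector $q$. Let $w_q=\sum_jq_j\sigma_j/s_j$, so that $Ew_q=1$ and $(qP)_k=E[w_q\sigma_k]$. For any $\nu$ and $\nu'$, the Gibbs inequality on $\{0,\dots,J\}$ gives

$$
\sum_k\sigma_k(\nu)u_k-f_u(\nu')\le\sum_k\sigma_k(\nu)\log\frac{\sigma_k(\nu)}{\sigma_k(\nu')}\le D|\nu-\nu'|.
$$

The function $\phi(\nu)=\inf_{\nu'}\{f_u(\nu')+D|\nu-\nu'|\}$ is therefore $D$-Lipschitz and satisfies $\sum_k\sigma_ku_k\le\phi\le f_u$. It follows that $qPu-Ef_u\le E[w_q\phi]-E\phi$. By (7),

$$
B(qP)\le D\sqrt{2\,\mathrm{Ent}(w_q)}\le D\sqrt{2\,\mathrm{KL}(q\mid\bar s)}.\tag{10}
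$$

The last step is Jensen's inequality for $x\log x$, since $w_q(\nu)$ is an average of the ratios $q_j/s_j$ with weights $\sigma_j(\nu)$.

Third, we bound the initial value. Fix $j$. Let $q^n$ be row $j$ of $P^n$, and set $B_n=B(q^n)$ and $k_n=\mathrm{KL}(q^n\mid\bar s)$. The function $w=w_{q^0}=\sigma_j/s_j$ is bounded, its logarithm is $D$-Lipschitz, and $E\log w\le0$. Applying (7) with $\phi=\log w$ gives $\mathrm{Ent}(w)\le D\sqrt{2\,\mathrm{Ent}(w)}$, so $\mathrm{Ent}(w)\le2D^2$. The first inequality in (10) then gives $B_1\le2D^2$, regardless of the size of $s_j$.

For $n\ge1$, the vector $q^n$ is positive, so (9) and (10) imply

$$
B_n-B_{n+1}\ge k_n\ge\frac{B_{n+1}^2}{2D^2}.
$$

Thus $y_n=B_n/(2D^2)$ satisfies $y_{n+1}(1+y_{n+1})\le y_n\le1$. Whenever $y_{n+1}>0$,

$$
\frac1{y_{n+1}}-\frac1{y_n}\ge\frac1{1+y_{n+1}}\ge\frac12.
$$

Hence $B_n\le4D^2/(n+1)$. The sequence $k_n$ is nonincreasing, because $\bar sP=\bar s$ and a Markov transition cannot increase relative entropy. With $n=\lceil h/2\rceil$,

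$$
\frac h2\,k_h\le\sum_{i=n}^hk_i\le B_n\le\frac{8D^2}{h}.
$$

This proves part (i).

(ii) Let $u=(I-A)^{-1}\mathbf 1$, extended by $u_0=0$, and write $\mathrm{osc}(u)=\max_ju_j-\min_ju_j$. Since $(I-A)^{-1}=\sum_{n\ge0}A^n$ is nonnegative, $\|(I-A)^{-1}\|=\mathrm{osc}(u)$.

The vector $(I-P)u$ equals 1 in the inside coordinates. Since $\bar s(I-P)=0$, its coordinate 0 equals $1-1/s_0$. Summing $P^n(I-P)u$ over $n<N$ gives

$$
u_j-(P^Nu)_j=N-\frac{V_j}{s_0},\qquad V_j=\sum_{n=0}^{N-1}(P^n)_{j0}.\tag{11}
$$

Take $N=\lfloor12D\rfloor+1$. By part (i) and Pinsker's inequality, any two rows of $P^N$ are within $\sqrt{32}\,D/N\le1/2$ of each other in total variation. Hence $\mathrm{osc}(P^Nu)\le\mathrm{osc}(u)/2$, and (11) gives $\mathrm{osc}(u)\le2\max_jV_j/s_0$.

Let $\Lambda=\log(e/s_0)\ge1$. Apply the Gibbs inequality, relative to $\bar s$, to $\Lambda$ times the indicator of the outside good. For $n\ge1$,

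$$
\Lambda(P^n)_{j0}\le k_n+\log(1-s_0+e)\le\frac{16D^2}{n^2}+\frac43.
$$

Because $(P^n)_{j0}\le1$ and $\sum_{n\ge1}\min\{1,a^2/n^2\}\le2a$ for $a\ge0$,

$$
V_j\le1+\frac{8D}{\sqrt\Lambda}+\frac{16D}{\Lambda}\le1+\frac{24D}{\sqrt\Lambda}.
$$

Therefore $\|(I-A)^{-1}\|\le(2+48D/\sqrt\Lambda)/s_0\le48\Gamma(D,s_0)$. *Q.E.D.*

PROOF OF THEOREM 2: We drop the index $t$. The function $\Gamma(D,s)$ is decreasing in $s\in(0,1]$, and $\Gamma(D,s/a)\le a\Gamma(D,s)$ for $a\ge1$.

(i) Let $N$ be the final iteration, and let $r=\log s(\xi^{N-1};\theta)-\log S$. The stopping rule gives $\|r\|\le\epsilon$. For $\tau\in[0,1]$, the inside shares $S_je^{\tau r_j}$ leave an outside share of at least

$$
S_0-(e^\epsilon-1)\ge S_0-\tfrac32\epsilon\ge S_0/2.
$$

Let $\xi_\tau$ be the demand shocks that generate these shares. This path runs from $\xi(\theta)$ to $\xi^{N-1}$. By the implicit function theorem, $d\xi_\tau/d\tau=(I-A)^{-1}r$, with $A$ evaluated at $\xi_\tau$. Lemma 1 gives

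$$
\|\xi^{N-1}-\xi(\theta)\|\le48\Gamma(D,S_0/2)\epsilon\le96\Gamma(D,S_0)\epsilon.
$$

The mapping (4) is nonexpansive, so the same bound holds for $\xi^N$.

(ii) Let $\mathcal F$ be the class of products $w\phi$ such that $Ew=1$, $\log w$ is $\bar D$-Lipschitz, and $\phi$ is $\bar D$-Lipschitz with $|\phi|\le1$. The class is equicontinuous on compact sets and has the integrable envelope $e^{\bar D|\nu|}/E[e^{-\bar D|\nu|}]$. By the Arzelà–Ascoli theorem, it has finite uniform nets on each ball. Applying the strong law of large numbers to these nets and to the tails of the envelope shows that sample averages converge to expectations uniformly over $\mathcal F$, almost surely.

Consider any market with $D\le\bar D$, any $\xi$, and any $u$ with $\|u\|\le1$. Both $\sigma_j/s_j$ and $(\sigma_j/s_j)\sum_k\sigma_ku_k$ belong to $\mathcal F$. Marking simulated quantities by hats, the sample average of the first is $\hat s_j/s_j$, and the ratio of the two sample averages is $(\hat Pu)_j$.

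Put $\delta=1/(576\,\Gamma(\bar D,\underline S))$. For $n_s$ beyond some $n_0$, we then have $\|\hat A-A\|\le\delta$ and $|\hat s_0/s_0-1|\le\delta$, simultaneously for all such markets and all $\xi$.

Now follow the path in part (i) for the simulated model. Along it, $\hat s_0\ge S_0/2$, so $s_0\ge S_0/3$ and $\|(I-A)^{-1}\|\le144\Gamma(D,S_0)$. Since $\|\hat A-A\|\,\|(I-A)^{-1}\|\le1/4$, a Neumann series gives $\|(I-\hat A)^{-1}\|\le192\Gamma(D,S_0)$. Integrating along the path completes the proof. *Q.E.D.*

PROOF OF THEOREM 3: By Theorem 2, $\|\xi_t(\theta,\epsilon)-\xi_t(\theta)\|\le\rho_t$ on $\Theta$. The mean value inequality gives $|\nabla Q_0(\hat\theta)|\le\epsilon_{\rm out}+\sum_tM_t\rho_t$, and (3) yields part (i).

The function $\sqrt{Q(\xi)}=|W^{1/2}g(\xi)|$ is a seminorm, so $|\sqrt{Q_\epsilon}-\sqrt{Q_0}|\le T^{-1}\sum_t\zeta_t\rho_t$ on $\Theta$. Also, $\sqrt{Q_\epsilon(\tilde\theta)}\le\sqrt{Q_\epsilon(\theta^*)}+\epsilon$. Hence $\sqrt{Q_0(\tilde\theta)}\le\sqrt{Q^*}+\eta$. Squaring and applying (3) yields part (ii). *Q.E.D.*

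PROOF OF PROPOSITION 4: Let $\Psi(x)=e^x/(1+e^x)$.

(i) Take $\sigma_1(\nu)=\Psi(\theta+\xi+D\nu)$ and $z=W=1$. Let $\delta^*$ be the value of $\theta+\xi$ that produces the outside share $S_0$, and let $\Theta$ be an interval around $\delta^*$. Then $Q_0(\theta)=(\delta^*-\theta)^2$ and $G=-2\xi$.

Start from $\xi^0=\delta^0-\theta$ with $\delta^0\ne\delta^*$. The iterates $\delta^h=\theta+\xi^h$ do not depend on $\theta$, and $\hat\theta-\theta^*=\delta^N-\delta^*$ for small $\epsilon$. The mapping is strictly increasing, so the errors $\delta^h-\delta^*$ never vanish. Their successive ratios tend to $\lambda=E[\sigma_1^2]/(1-S_0)$. Since $N\to\infty$ and $|\delta^{N-1}-\delta^{N-2}|>\epsilon$,

$$
\liminf_{\epsilon\to0}\frac{|\hat\theta-\theta^*|}{\epsilon}\ge\frac{\lambda^2}{1-\lambda}.
$$

Jensen's inequality gives $\lambda\ge1-S_0\ge1/2$, so $1/S_0\le1/(1-\lambda)$. Next, apply Gaussian integration by parts, and then (7) with $w=\sigma_0/S_0\le1/S_0$:

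$$
D(1-S_0)(1-\lambda)=D\,E[\sigma_0\sigma_1]=-E[\nu\sigma_0]\le S_0\sqrt{2\log(1/S_0)}.
$$

Together these bounds give $\Gamma(D,S_0)\le(1+2\sqrt2)/(1-\lambda)$. Therefore $\lambda^2/(1-\lambda)\ge\Gamma/(4+8\sqrt2)>\Gamma/16$.

(ii) Let $a=D/2$. Give the two products the utility indices $a\nu$ and $\delta_2+2a\nu$, and take the resulting shares as the data. As $\delta_2\to-\infty$, dominated convergence gives $S_0\to1/2$ and

$$
P_{20}\to\frac{E[\Psi(a\nu)^2]}{E[e^{a\nu}-\Psi(a\nu)]}<\frac{1/2}{e^{a^2/2}-1/2}.
$$

Since $1-L\le P_{20}$, we have $L/(1-L)\ge2(e^{D^2/8}-1)$ once $\delta_2$ is sufficiently negative. *Q.E.D.*

PROOF OF LEMMA 5: We drop the index $t$, and let $A(\theta)$ be the Jacobian at the solution. This matrix has positive entries. It is self-adjoint and positive semidefinite for the inner product $\sum_jS_ju_jv_j$, which does not depend on $\theta$. By the Perron–Frobenius theorem, $\lambda(\theta)$ is simple. Hence $\lambda(\theta)$ and its eigenprojection $\Pi(\theta)$ are smooth.

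Write $A/\lambda=\Pi+Y$. The matrix $Y$ has norm below one in the weighted inner product, and $(A/\lambda)^n=\Pi+Y^n$ for $n\ge1$. On a small closed ball around $\theta^*$, these powers are therefore bounded together with their first derivatives, and they converge to $\Pi$. Shrink the ball so that some $\kappa$ satisfies $\sup\lambda<\kappa$ and $\kappa^2<\inf\lambda$.

The recursion (4) has the form

$$
\Delta^{h+1}=A(\theta)\Delta^h+r(\Delta^h,\theta),
$$

where $r$ is smooth, $r$ and $\partial_\theta r$ are $O(\|\Delta\|^2)$, and $\partial_\Delta r=O(\|\Delta\|)$. The contraction property gives $\Delta^h\to0$ uniformly on the ball. The weighted norm of $A(\theta)$ is $\lambda(\theta)$, so $\Delta^h=O(\kappa^h)$. Differentiating the recursion gives

$$
\nabla\Delta^{h+1}=\big(A(\theta)+O(\|\Delta^h\|)\big)\nabla\Delta^h+O(\|\Delta^h\|),
$$

so $\nabla\Delta^h=O(\kappa^h)$ as well.

Thus $r_i(\theta)=r(\Delta^i(\theta),\theta)$ and its derivative are $O(\kappa^{2i})$. It follows that $\lambda^{-i-1}r_i$ and its derivative decay geometrically. The first two claims now follow from

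$$
\lambda^{-h}\Delta^h=(A/\lambda)^h\Delta^0+\sum_{i<h}(A/\lambda)^{h-1-i}\lambda^{-i-1}r_i.
$$

For the last claim, work at $\theta^*$, and let $\pi$ be a positive left eigenvector for $\lambda$. The Jacobian of (4) is positive everywhere, so the coordinates of $\Delta^h$ share one strict sign for all $h\ge1$. Hence $\|\Delta^h\|=O(|\pi'\Delta^h|)$, and

$$
\pi'\Delta^{h+1}=\lambda\,\pi'\Delta^h\,(1+O(\kappa^h)).
$$

The factors in parentheses are positive, and their deviations from one are summable. Their product has a nonzero limit, so $\pi'b\ne0$. *Q.E.D.*

PROOF OF THEOREM 6: The contraction mapping theorem gives $\xi(\theta,\epsilon)-\xi(\theta)=O(\epsilon)$ uniformly on $\Theta$. The argument for Theorem 3(ii) then gives a constant $C_0$ such that every $\tilde\theta(\epsilon')$ with $\epsilon'\le\epsilon$ lies in the ball

$$
\mathcal B=\{\theta^*+x:|x|\le C_0\sqrt\epsilon\}.
$$

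Let $d_{t,h}(\theta)=\|\xi_t^h-\xi_t^{h-1}\|$, which is nonincreasing in $h$. By Lemma 5, the functions $\lambda_t^{-h}d_{t,h}$ are uniformly Lipschitz near $\theta^*$, and their values at $\theta^*$ tend to $(1/\lambda_t-1)\|b_t\|>0$. On a fixed small ball, therefore,

$$
N_t(\theta,\epsilon)=\frac{\ell}{-\log\lambda_t(\theta)}+O(1).\tag{12}
$$

We call the numbers $d_{t,h}(\theta^*)$ *thresholds*. Their logarithms equal $-h\alpha_t+\text{const}_t+o(1)$. For $h=\ell/\alpha_t+O(1)$, on $\mathcal B$,

$$
\log d_{t,h}(\theta^*+x)=\log d_{t,h}(\theta^*)+h\,m_t'x+O(\sqrt\epsilon).\tag{13}
$$

For the same $h$, we have $\lambda_t(\theta)^h=\lambda_t(\theta^*)^h(1+O(\ell\sqrt\epsilon))$ on $\mathcal B$. Lemma 5 then gives $\Delta_t^h=O(\epsilon)$ and

$$
\nabla\Delta_t^h(\theta)=h\,\Delta_t^h(\theta^*)\,m_t'+O(\epsilon).
$$

Fix a vector $N$ of counts with $N_t=\ell/\alpha_t+O(1)$. Let $Q^N(\theta)$ be the objective obtained by running exactly $N_t$ iterations in market $t$. We call this smooth function a *branch*. Since $Q$ is quadratic in $\xi$ and $\nabla Q_0(\theta^*+x)=Hx+O(|x|^2)$, on $\mathcal B$ we have

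$$
\nabla Q^N(\theta^*+x)=Hx+p_N+O(\epsilon),\qquad p_N=\sum_tN_t\,[a_t'\Delta_t^{N_t}(\theta^*)]\,m_t=O(\epsilon\ell).\tag{14}
$$

Integrating from $\theta^*$ gives

$$
Q^N(\theta^*+x)=Q^N(\theta^*)+\tfrac12x'Hx+o(\epsilon).\tag{15}
$$

(i) Let $\mathcal E$ consist of the small tolerances $\epsilon$ whose logarithm is within $C_1\ell\sqrt\epsilon$ of the logarithm of some threshold, where $C_1$ is a large constant. Thresholds decrease geometrically in each market, so summing over them gives the stated bound on the measure of $\mathcal E$.

If $\epsilon\notin\mathcal E$, (13) shows that every iteration count is constant on $\mathcal B$. There $Q_\epsilon$ equals a single branch $Q^N$, with $p_N=p(\epsilon)$. Put $x_0=-H^{-1}p(\epsilon)$ and $x=\tilde\theta-\theta^*$. Integrating (14) from $x_0$ to $x$ gives

$$
\epsilon^2\ge Q^N(\theta^*+x)-Q^N(\theta^*+x_0)=\tfrac12(x-x_0)'H(x-x_0)+O(\epsilon|x-x_0|).
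$$

Hence $|x-x_0|=O(\epsilon)$.

For parts (ii) and (iii), we first isolate a threshold of market 1. By (6), there is a $\delta>0$ such that $3\delta<\alpha_1$ and $3\delta<|i\alpha_1-k\alpha_t|$ for all $1\le i<T$, all integers $k$, and all $t\ne1$. Consider $T$ consecutive, sufficiently small thresholds of market 1. Each of the other $T-1$ markets has thresholds within logarithmic distance $\delta$ of at most one of them.

Take $R=\exp((T+3)\alpha_1)$. The range $[\epsilon/R,\epsilon]$ then contains a threshold $\epsilon^\circ=d_{1,h}(\theta^*)$ at logarithmic distance at least $\delta$ from its endpoints and from all other thresholds.

Suppose that $|\log(\epsilon'/\epsilon^\circ)|\le\delta/2$. By (13), the counts of the markets $t\ne1$ do not vary with $\epsilon'$ or with $\theta\in\mathcal B$. The count of market 1 is $h$ if $d_{1,h}(\theta)\le\epsilon'$, and $h+1$ otherwise. Call the two count vectors $N$ and $N^+$. With $\lambda=\lambda_1(\theta^*)$, Lemma 5 gives

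$$
\begin{aligned}
Q^{N^+}(\theta^*)-Q^N(\theta^*)&=\lambda^h\big((\lambda-1)a_1'b_1+o(1)\big),\\
p_{N^+}-p_N&=h\lambda^h\big((\lambda-1)a_1'b_1+o(1)\big)m_1.
\end{aligned}\tag{16}
$$

By (6), these differences have exact orders $\epsilon$ and $\epsilon\ell$.

(ii) The tolerances with $\delta/4\le|\log(\epsilon'/\epsilon^\circ)|\le\delta/2$ form two intervals outside $\mathcal E$. On one of them $p(\epsilon')=p_N$, and on the other $p(\epsilon')=p_{N^+}$. By (16), at least one of these vectors has norm of order $\epsilon\ell$. Part (i) gives the claim on the corresponding interval.

(iii) By (16), the two branches differ at $\theta^*$ by at least $c_2\epsilon$, for some constant $c_2>0$. Suppose first that $Q^{N^+}$ is the lower one. For a small constant $\tau>0$, consider the tolerances with

$$
\tau\ell\sqrt\epsilon\le\log(\epsilon'/\epsilon^\circ)\le2\tau\ell\sqrt\epsilon.
$$

Use (13) and $h=\ell/\alpha_1+O(1)$. For small $\epsilon$, the lower branch applies at $\theta^*+x\in\mathcal B$ only if

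$$
|x|\ge\frac{\alpha_1\tau\sqrt\epsilon}{2|m_1|},\tag{17}
$$

and it does apply at $x_1=3\alpha_1\tau\sqrt\epsilon\,m_1/|m_1|^2$.

Fix $\tau$ so small that $\theta^*+x_1\in\mathcal B$ and $x_1'Hx_1\le c_2\epsilon$. By (15), every value of the upper branch on $\mathcal B$ exceeds $Q_{\epsilon'}(\theta^*+x_1)$ by at least $c_2\epsilon/2-o(\epsilon)$. This is larger than the permitted slack, so $\tilde\theta(\epsilon')$ lies on the lower branch and satisfies (17). If $Q^N$ is the lower branch, reverse the signs of $\log(\epsilon'/\epsilon^\circ)$ and of $x_1$.

In either case, both branches occur on the connected set $\mathcal B$, and by (15) they are nowhere equal on it. Hence $Q_{\epsilon'}$ is discontinuous.

(iv) Since $m_1\ne0$, (12) shows that for small $\epsilon$ the count $N_1(\cdot,\epsilon)$ is bounded and nonconstant on a fixed small ball. There are therefore points $\theta_i\to\theta$ with $N_1(\theta_i,\epsilon)=h'\ne h=N_1(\theta,\epsilon)$. Along this sequence, $\xi_1(\theta_i,\epsilon)\to\xi_1^{h'}(\theta)$. The norms $\|\Delta_1^n(\theta)\|$ are nonzero by Lemma 5 and strictly decreasing in $n$ by the contraction property. Thus $\xi_1^{h'}(\theta)\ne\xi_1^h(\theta)$. *Q.E.D.*

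## APPENDIX B: A PROBLEM THAT SATISFIES THE CONDITIONS OF THEOREM 6

Take $T=4$, $J=1$, and $\theta=(\mu,\omega)$. Let the shares be $E\Psi(\xi_t+\mu+\omega\nu)$, where $\nu$ is standard normal and $\Psi$ is the logistic function. Then $\xi_t(\theta)=\delta_t(\omega)-\mu$. Fix a point $\theta^*$ with $\omega>0$. Choosing the observed shares amounts to choosing the values $\delta_t$ at this point.

Give market 1 the share $1/2$. Then $\delta_1\equiv0$ and $\lambda_1=1-2E\Psi'(\omega\nu)$. Its derivative in $\omega$ is $-2E[\nu\Psi''(\omega\nu)]>0$, so $m_1\ne0$.

In every market, $d\delta_t/d\omega=\psi(\delta_t)$, where

$$
\psi(\delta)=-\frac{E[\nu\Psi'(\delta+\omega\nu)]}{E[\Psi'(\delta+\omega\nu)]}.
$$

As $\delta\to\pm\infty$, $\psi(\delta)\to\pm\omega$, so $\psi$ is not affine. There is thus a nonempty open set of choices of $(\delta_2,\delta_3,\delta_4)$ for which the three points $(\delta_t,\psi(\delta_t))$ are not collinear. The eigenvalue $\lambda_t$ is a nonconstant real-analytic function of $\delta_t$. We can therefore make the choice so that each ratio $\alpha_t/\alpha_1$ with $t\ne1$ is irrational.

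Let $\iota=(1,0,0,0)'$. By noncollinearity, the vectors $\partial\xi/\partial\mu$, $\partial\xi/\partial\omega$, $\xi(\theta^*)$, and $\iota$ form a basis of $\mathbb R^4$. For $\tau>0$, define a $4\times3$ instrument matrix $Z$ by requiring $Z'$ to map this basis to

$$
(1,0,0)',\qquad(0,1,0)',\qquad(0,0,\tau)',\qquad(0,0,1)'.
$$

With $W=16I$, the objective is $Q(\xi)=|Z'\xi|^2$. Hence $\nabla Q_0(\theta^*)=0$, $H=2I+O(\tau)$, and $a_1=2\tau$. For small $\tau$, Assumption 2 holds when $\Theta$ is a small ball around $\theta^*$.

Finally, since $J=1$, Lemma 5 gives $b_t\ne0$ for any smooth starting values with $\xi_t^0(\theta^*)\ne\xi_t(\theta^*)$. All parts of (6) then hold.
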